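# Replication and the price of reliability: a root law for recovery from model change

Claude

*Autonomous unpublished manuscript*

**Abstract** A method that is sure to find the truth in a stable world is typically slow to notice when the world changes. We determine how slow it must be when the evidence consists of $k$ independent time series, each stationary and ergodic, with no further assumption about dependence over time. Suppose that the laws of all $k$ series change at time $n$, and allow a nondecreasing delay $d(n)$ for recovery. We prove that every question with an almost surely consistent method has one that also recovers within $d(n)$ if and only if $\liminf d(n)/n^{1/k}>0$. For $k\ge2$, one construction attains this rate for all such questions. It also attains the optimal logarithmic delay, with the exact constant, when the old and new laws happen to be i.i.d. with finite divergence. For $k=1$ and a finite alphabet, no such adaptation is possible: a method that is consistent for a nonconstant question on all ergodic laws needs linear delay even after some Markov chains. Concurrent replication thus changes the order of the delay that reliability imposes.

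## 1 Introduction

Scientists who have trusted a model for a long time face a familiar difficulty when the data turn against it. The world may have changed, in which case the old evidence should be set aside. Or the world may be passing through one of the unusual episodes that any long history contains. A scientist who always draws the first conclusion never settles on the truth. One who always draws the second can remain wrong for a very long time.

Kummerfeld and Danks (2014) made this difficulty precise. They call a method *diligent* if it has a chance of recovering from a change within a time that does not depend on how much data came before. They show that, outside a special class of frameworks, no statistical estimator is both diligent and consistent. Their result says that the delay must grow, but it does not say how fast. They also ask for methods of recovery that work in every science, and observe that such methods must assume that changes are not too frequent. How frequent is too frequent is left open.

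These questions are most pressing for the examples that motivated their work. Fisheries, ecosystems and economies produce dependent data, and we rarely know how long their memories are. If the only assumption is that each regime is stationary and ergodic, then averages can converge arbitrarily slowly. One might expect that nothing quantitative can be said.

We show that there is an exact law, and that it depends on the number $k$ of independent records that the change affects. Reliability costs a delay of order $n^{1/k}$ after a simultaneous change at time $n$. A solitary observer must wait for a fixed fraction of the whole history, while two observers need wait only for its square root. We first explain the setting (Sect. 2) and what earlier work provides (Sect. 3). We then describe a method (Sect. 4), state the law (Sect. 4.1), and show that the step from one record to two is special (Sect. 4.2). All proofs are in the Appendices.

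## 2 Stable worlds with long memories

Consider a lake whose yield is high in a third of ordinary seasons, and in two thirds of the seasons during a bloom. Blooms begin at random. Most are short, but a few are extremely long. The law governing this lake never changes. Nonetheless, the start of a long bloom looks exactly like a permanent change of regime.

To allow for such worlds, we take a stable *record* to be any stationary ergodic process. We observe $k$ records concurrently, perhaps from separate lakes or separate laboratory cultures. A *model* $P=(P^1,\dots,P^k)$ specifies the law of each, and the records are independent of one another. A *framework* $\mathbf F$ is any set of models.

A *question* $\theta$ assigns to each model in $\mathbf F$ an answer in a separable metric space $(\Theta,\rho)$. The answer could be a parameter, a distribution, a causal graph, or the truth value of a theory. A *method* $M$ returns an answer $M_t$ after $t$ observations of each record. It is *consistent* if $M_t\to\theta(P)$ almost surely under every $P\in\mathbf F$. A question is *solvable* if it has a consistent method.[^1]

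Write $[P,Q]_n$ for the world in which the first $n$ observations come from $P$ and the rest come, independently, from $Q$. The change is *common* if $P^i\ne Q^i$ for every $i$. A *schedule* is a nondecreasing function $d$ from positive integers to positive integers; real expressions for schedules are rounded up.

**Definition** $M$ *recovers within $d$* from the change from $P$ to $Q$ if, for every $\delta>0$,

$$[P,Q]_n\big(\rho(M_t,\theta(Q))\le\delta\text{ for all }t\ge n+d(n)\big)\to1\quad\text{as }n\to\infty.\tag{1}$$

$M$ is *$d$-diligent* if it recovers within $d$ from every common change between models in $\mathbf F$.

Recovery in this sense is demanding, since the method must reach the new answer and stay there. Our negative results do not depend on that strength. They concern the chance of coming close to the new answer even once.

## 3 Existing accounts of recovery

The theory of quickest detection gives logarithmic delays when the laws are known or suitably restricted (Page 1954; Lorden 1971; Lai 1998). For independent observations, recent work attains the optimal delay with both laws unknown (Saha and Ramdas 2026; Bhattacharyya and Ramdas 2026). Saha and Ramdas also treat two-state Markov chains. Boniece et al. (2026) obtain nearly logarithmic delays for time series under a quantitative weak dependence condition. In each case, the protection against false alarms rests on knowledge or assumptions about dependence over time. There are also large literatures on several streams (Halme and Koivunen 2026) and on common breaks in panels (Bai 2010).

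Without restrictions on dependence, the known results are much weaker. Change points in ergodic data can be located retrospectively when their number is known and every segment has length proportional to the whole sample (Ryabko and Ryabko 2010; Ryabko 2019). In general, one cannot even decide whether a single such series contains a change (Ryabko 2019). Moreover, averages over moving windows of sublinear length can fail to converge (Akcoglu and del Junco 1975; Bellow et al. 1990). These results foreshadow the case $k=1$ of our law.

The idea that a coincidence between separate processes calls for a common cause goes back at least to Reichenbach (1956). Its closest statistical relatives are the time-shift tests for independence and coincidence (Harris 2020; Liang et al. 2025). Those tests assess the significance of an association between series. We need, in addition, to control errors over an infinite future and to guarantee recovery from every common ergodic change. As far as we know, no earlier result gives a sublinear delay in that generality, or identifies the rate $n^{1/k}$.

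## 4 A response by replication

Suppose that we have a consistent method $M$ and at least two records. We build a new method $M^*$ in three steps.

1. *Find turns.* In each record, follow the running totals of countably many scores. A turn of width $m$ is a date at which a total reaches bottom, after a substantial fall over $m$ steps and before a substantial rise over $m$ steps.
2. *Require coincidence.* Mark a date when all the records turn near it and none has turned in the same way for a suitably long time.
3. *Vote.* Run $M$ from every starting time that lies after the latest mark and in the second half of the history. Report the majority answer.

A real change leaves a turn within a bounded distance of its date, however slowly averages converge. By contrast, turns of width $m$ can occupy at most one date in $m$. Independent stable records therefore share such a turn at most about once in $m^k$ dates. This is the source of the rate $n^{1/k}$.

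Two further facts are needed. First, a stationary record has a finite budget of turns across all dyadic widths together. This lets us reach the exact threshold without losing a logarithm. Second, the vote turns recognition of a change into a correct answer, even though we know nothing about how fast $M$ converges.

### 4.1 Delay versus consistency

**Theorem 1 (Root law)** *Fix $k\ge1$ and a schedule $d$. The following are equivalent.*

1. *Every solvable question about $k$ independent stationary ergodic records has a method that is both consistent and $d$-diligent.*
2. $\liminf_{n\to\infty}d(n)/n^{1/k}>0$.

*If the second condition fails, then the first fails already for a framework of two models with binary observations.*

The last sentence shows that the delay is not caused by ignorance of the laws. A scientist who is told both laws, and is unsure only whether and when one gives way to the other, can need just as long.

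A method designed for the worst case might be needlessly slow in ordinary cases. With two or more records, this need not happen. Call a common change *regular* if, for each $i$:

- either $P^i$ and $Q^i$ are both i.i.d., or the alphabet is finite and $P^i$ is a Markov chain of finite order with positive transition probabilities; and
- the Kullback–Leibler divergence rate $D_i$ of $Q^i$ from $P^i$ is positive and finite.

Put $D=D_1+\dots+D_k$.

**Theorem 2** *Let $k\ge2$, and let $M$ be consistent for $\theta$ on $\mathbf F$. There is a consistent method $M^*$, constructed from $M$ without knowledge of $\mathbf F$ or $\theta$, that recovers from each common change from $P$ to $Q$ in $\mathbf F$:*

*(a) within $cn^{1/k}$, for every $c>0$;*

*(b) within $n^c$, for every $c>1/(k(1+r))$, if every $P^i$ has strong mixing coefficients $O(j^{-r})$, where $r>0$;*

*(c) within $c\log n$, for every $c>1/D$, if the change is regular.*

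*Moreover, $M^*_t\to\theta(Q)$ almost surely whenever the data follow $Q\in\mathbf F$ after some fixed time. In (a), it suffices that the last $L_n$ observations before the change follow $P$, where $L_n/n^{1/k}\to\infty$. The convergence in (1) is then uniform over the earlier history and over the dependence between segments.*

*The thresholds in (b) and (c) are sharp. For each $r>0$, some two-model framework satisfying the hypothesis of (b) has no consistent method that recovers within $n^{1/(k(1+r))}$. For every regular change with $\theta(P)\ne\theta(Q)$, no consistent method recovers within $c\log n$ if $c<1/D$.*

Thus, for regular changes, guarding against all stationary dependence costs nothing to first order. The construction also yields an alarm, and a sufficient condition for following infinitely many changes.

**Corollary** *Let $k\ge2$.*

*(i) For each $\alpha>0$ there is a stopping time $\tau$ such that $\Pr(\tau<\infty)\le\alpha$ for all independent stationary records, while $[P,Q]_n(\tau\le n+d(n))\to1$ for every common change and schedule covered by (a)–(c). If $\liminf d(n)/n^{1/k}=0$, there is a common change for which every stopping time satisfies $\liminf_n[P,Q]_n(n<\tau\le n+d(n))=0$.*

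*(ii) Suppose that the world moves among finitely many models in $\mathbf F$ by common changes at times $n_1<n_2<\cdots$, with $(n_j-n_{j-1})/n_j^{1/k}\to\infty$. For every $\delta>0$, the expected proportion of times $t\le T$ at which $M^*_t$ is further than $\delta$ from the current answer tends to zero.*

Exact simultaneity is not essential for a sublinear delay. If the change spreads through the records over $n^\gamma$ steps, where $0<\gamma<1$, then the sharp rate is $n^{\gamma+(1-\gamma)/k}$ (Appendix 6).

### 4.2 One record versus two

A solitary observer might hope for something like Theorem 2. She would accept a long delay in exotic worlds, provided that she could recover quickly in simple ones. Consistency rules this out. We give the stationary laws on a finite alphabet the topology of convergence of the probabilities of finite words.

**Theorem 3** *Let $k=1$, let $\mathbf F$ contain all stationary ergodic laws on a finite alphabet, and let $M$ be consistent for $\theta$. For all $\delta,\eta>0$ there is a dense open set of $P\in\mathbf F$ with the following property. For some $c>0$ and every $Q\in\mathbf F$,*

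$$\limsup_{L\to\infty}\frac1L\sum_{n=1}^L[P,Q]_n\big(\rho(M_t,\theta(P))>\delta\text{ for some }t\in[n,(1+c)n]\big)\le\eta.$$

*In particular, if $\theta$ is not constant, then there is a change from a finite-order Markov chain with positive transition probabilities from which $M$ does not recover within any sublinear schedule.*

On this dense open set, the method usually keeps its old answer for a fixed fraction of the history, whatever the new regime is. With a second affected record, Theorem 2(c) gives logarithmic recovery from regular changes.

## 5 Conclusion

Replication is usually valued because it adds data or exposes mistakes. For stationary ergodic records it has a further role: it supplies an independence that a single history may lack. Two records do more than halve the worst-case delay imposed by almost sure consistency. They replace it by its square root, and $k$ records replace it by its $k$th root.

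These conclusions have limits. The records must be independent while the world is stable, and the change must reach each of them. The guarantees are asymptotic for each fixed pair of models, and we have not tried to make the method computationally efficient. Within those limits, the conflict between consistency and diligence has an exact price, and a community can lower that price by watching several independent systems at once.

## Appendix 1: Notation

Each observation lies in a Borel subset $\mathcal X$ of a Euclidean space. Let $Z_t\in\mathcal X^k$ be the data at time $t$, and put $Z(a,b]=(Z_{a+1},\dots,Z_b)$. A method is a measurable map from finite data sequences to $\Theta$, so $M_t=M(Z(0,t])$. Logarithms are natural.

The $j$th *strong mixing coefficient* of a record is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$, where $A$ is determined by the observations up to some time and $A'$ by those at least $j$ steps later. The covariance of two correspondingly measurable variables bounded by 1 is at most four times this coefficient (Ibragimov 1962). We also use Birkhoff's ergodic theorem, the Shannon–McMillan–Breiman theorem, and the variational formula $\mathrm{KL}(Q\|P)=\sup_g(E_Qg-\log E_Pe^g)$ over bounded measurable $g$.

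A *score* is a function $h$ on $\mathcal X^w$, for some $w\ge1$, that is a finite rational linear combination of indicators of boxes with rational or infinite endpoints. There are countably many scores. Let $B\ge1$ bound $|h|$. Finitely many scores can always be given a common $w$ and $B$. For a record $x$, put

$$h_t=h(x_{t-w+1},\dots,x_t),\qquad S(a,b)=h_{a+1}+\dots+h_b.$$

Distinct stationary laws $P^i,Q^i$ disagree on some box. A rational affine function of its indicator is then a score with

$$E_{P^i}h<-1,\qquad E_{Q^i}h>1.\tag{2}$$

## Appendix 2: Lemma: consistency ⇒ reliable majorities

We use the metric majority of Nemirovski and Yudin (1983). Given a finite list in $\Theta$, draw around each entry the smallest closed ball containing more than half the list. The *winner* is the first entry whose ball has least radius.

Suppose that more than half the entries lie within $\delta$ of some point. Then the winning radius is at most $2\delta$, and the winning ball contains one of those entries. So the winner lies within $3\delta$ of that point.

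For integers $0\le b<t$, let $V(b,t)$ be the winner among the answers $M(Z(j,t])$, $b\le j<t$.

**Lemma 1** *If $M$ is consistent and the data follow $Q\in\mathbf F$, then for each $\epsilon\in(0,1)$, almost surely*

$$\max_{0\le b\le(1-\epsilon)t}\rho(V(b,t),\theta(Q))\to0.$$

*Proof* Fix $\delta>0$. Let $T_j$ be the least $L\ge1$ such that $\rho(M(Z(j,t]),\theta(Q))\le\delta$ for all $t\ge j+L$. The sequence $(T_j)$ is stationary and almost surely finite. For any $L$, the number of $j<t$ whose answer at time $t$ errs by more than $\delta$ is at most

$$L+\#\{j<t:T_j>L\}.$$

Divided by $t$, this converges almost surely to $Q(T_0>L\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field. (The records need not be jointly ergodic.) That limit decreases to zero as $L\to\infty$. So there are $o(t)$ erring voters, while each vote has at least $\epsilon t$ voters. Eventually all the winners are within $3\delta$ of $\theta(Q)$. □

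*Proof of sufficiency in Theorem 1 for $k=1$* Output $V(b,t)$ with $b=\lfloor(1-\epsilon)t\rfloor$. This is consistent by Lemma 1. If $t\ge n/(1-\epsilon)$, then $b\ge n$ and $t-b\ge\epsilon(t-n)$. Lemma 1, applied to the data after $n$, gives recovery within $\epsilon n/(1-\epsilon)$. Choose $\epsilon$ so that $\epsilon/(1-\epsilon)<\liminf d(n)/n$. □

## Appendix 3: Lemmas: stability ⇒ few turns, change ⇒ a turn

Fix one record and one score. Throughout, $m\ge1$ is an integer and $\ell\ge1$ is real.

**Definition** A time $s\ge m+w$ is an *$m$-turn* if

- (T1) $S(u,s)<0$ for $s-m\le u<s$, and $S(s,u)\ge0$ for $s<u\le s+m$;
- (T2) $S(s-m,s)\le-m$ and $S(s,s+m)\ge m$.

It is *$\ell$-isolated* if, in addition, $s\ge\ell+m+w$ and there is no $m$-turn in $[s-\ell,s)$.

Whether $s$ is an $m$-turn depends only on the observations in $(s-m-w,s+m]$. For a stationary record, write $v_m$ for its probability. Put $\Delta_u=S(u,u+m)-S(u-m,u)$.

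Part (i) of the next lemma is a recurrence bound of the kind introduced by Kac (1947). Part (iii) uses an elementary square function estimate for ergodic averages (compare Jones et al. 1996).

**Lemma 2** *For any stationary record:*

*(i) $v_m\le1/m$, and a given time is an $\ell$-isolated $m$-turn with probability at most $\min(v_m,1/\ell)$;*

*(ii) $mv_m\le4B\Pr(\Delta_u\ge m)$;*

*(iii) $\sum_{m=1,2,4,\dots}mv_m\le16B^3$.*

*Proof* (i) If $s<s'\le s+m$ were both turns, (T1) would give both $S(s,s')\ge0$ and $S(s,s')<0$. So turns are more than $m$ apart. Isolated turns are more than $\ell$ apart by definition. Stationarity gives both bounds.

(ii) At a turn, $\Delta_s\ge2m$. Also $|\Delta_{u+1}-\Delta_u|\le4B$. Hence a turn at any $s\in[u-m/(4B),u]$ implies $\Delta_u\ge m$. For large $u$, these are at least $m/(4B)$ disjoint events, each of probability $v_m$.

(iii) Let $e_m=E[S(u,u+m)^2]/m^2$. The parallelogram identity gives $E\Delta_u^2=4m^2(e_m-e_{2m})$. By (ii) and Markov's inequality,

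$$mv_m\le16B(e_m-e_{2m}).$$

The sum telescopes, and $e_1\le B^2$. □

We next locate a change at the minimum of a cumulative sum, as in Page (1954) and Hinkley (1971).

**Lemma 3** *Let $P^i,Q^i$ be stationary ergodic, let $h$ satisfy (2), and compute $v_m$ under $P^i$. For each $\eta>0$ there are integers $K$ and $m_1$ such that the following holds for all $m\ge m_1$ and $\ell\ge1$. Suppose that a record follows $P^i$ on the $L\ge\ell+2m+w$ times ending at $n$, and follows $Q^i$ after $n$. Then it has an $\ell$-isolated $m$-turn in $[n-K,n+K]$ with probability at least $1-\eta-\ell v_m$.*

*Proof* For $u\ge w-L$, put $W(u)=S(n,n+u)$ if $u\ge0$, and $W(u)=-S(n+u,n)$ if $u<0$. Choose $b>1$ with $E_{P^i}h<-b$ and $E_{Q^i}h>b$.

Apply the ergodic theorem backwards to the two-sided extension of $P^i$, and forwards to $Q^i$. Fewer than $w$ scores straddle the change. So there is $K\ge1$, independent of $n$, $L$ and the dependence between the segments, such that with probability at least $1-\eta$,

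$$W(u)\ge b|u|\quad\text{whenever }|u|\ge K\text{ and }u\ge w-L.$$

Work on this event. Take $m$ so large that $m>2BK$ and $b(m-K)\ge m$. Since $W(0)=0$, the leftmost minimizer $u^*$ of $W$ satisfies $|u^*|<K$ and $W(u^*)\le0$. Thus $s=n+u^*$ satisfies (T1). It satisfies (T2) because

$$W(u^*\pm m)-W(u^*)\ge b(m-K)\ge m.$$

Also $s\ge L-K\ge\ell+m+w$.

Suppose that there is another turn $s'\in[s-\ell,s)$. Then $s'<s-m<n+K-m$, so $W(s'-n)\ge0$. If $s'>n-m$, then

$$S(s',s'+m)\le W(s'+m-n)\le BK<m,$$

contrary to (T2). So $s'\in[n-K-\ell,n-m]$. This interval contains at most $\ell$ integers. For each of them, being a turn depends only on the $P^i$ segment, and so has unconditional probability $v_m$. A union bound finishes the proof. □

**Lemma 4** *Compute $v_m$ under $P^i$.*

*(i) If $P^i$ has mixing coefficients $O(j^{-r})$, then for every score and every $r'<r$ we have $v_m=O(m^{-1-r'})$.*

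*(ii) For a regular change and rational $D'\in(0,D_i)$, some score satisfies (2) and has $v_m\le e^{-mD'}$.*

*Proof* (i) Let $\bar S$ be a sum of $m$ consecutive centered scores. Expand $E\bar S^{2p}$, and take $2w\le q\le m$. If one of the $2p$ indices is at distance at least $q$ from all the others, two uses of the covariance inequality bound that term by $O(q^{-r})$. In each remaining term the indices form at most $p$ clusters, so there are $O(m^pq^p)$ such terms. Hence

$$\Pr(|\bar S|\ge m/2)=O\big(q^{-r}+(q/m)^p\big).$$

Take $q=m^{1-\epsilon}$ with $\epsilon$ small, and then $p$ large. The bound becomes $O(m^{-r'})$. Since $\Delta_u$ is the difference of two such sums, Lemma 2(ii) applies.

(ii) We first find a score $g$ with $E_{P^i}(e^{g_t}\mid x_1,\dots,x_{t-1})\le1$ and $E_{Q^i}g>D'$.

In the i.i.d. case, the variational formula gives a bounded function of one observation with $E_{P^i}e^g<1$ and $E_{Q^i}g>D'$. Uniformly bounded scores approximate it in $L^1$ under both marginals. A close enough approximation keeps both inequalities.

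In the Markov case, let $p$ be the transition kernel. For $w$ greater than its order, let $q_w$ be the conditional law under $Q^i$ of a symbol given the preceding $w-1$ symbols. Put

$$g=\log\frac{(1-\epsilon)q_w+\epsilon p}{p}.$$

The conditional mean of $e^{g_t}$ under $P^i$ is 1. Conditional entropies converge to the entropy rate, so $E_{Q^i}g>D'$ for large $w$ and small $\epsilon$. Round $g$ down slightly to rational values.

In both cases, Jensen's inequality gives $E_{P^i}g\le0$. So a large integer multiple $h$ of $g-D'$ satisfies (2). A turn requires a sum of $m$ consecutive values of $g$ to exceed $mD'$. The exponential of that sum has mean at most 1, so $v_m\le e^{-mD'}$. □

## Appendix 4: Construction: coincident turns ⇒ recovery

Let $k\ge2$ and fix $\alpha>0$.

**Definition** A *check* consists of scores $h^1,\dots,h^k$, an integer *tolerance* $J\ge0$, a *width* $m\ge J+w$, a *date* $s>3m$, and numbers $\ell_1,\dots,\ell_k\ge1$. It *fires* if each record $i$ has an $\ell_i$-isolated $m$-turn for $h^i$ in $[s-J,s]$. It is *decided* at time $s+m$. It is *late for $n$* if $s-n>3m$.

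Every check is late for $0$. Suppose that the records after time $n\ge0$ are independent and stationary, with turn probabilities $v_m^i$. For a check that is late for $n$, put $u=s-n$. We claim that

$$\Pr(\text{the check fires})\le(J+1)^k\prod_{i=1}^k\min\{v_m^i,\ \max(1/\ell_i,\,3/u)\}.\tag{3}$$

Indeed, $u-J-m-w\ge u-2m>u/3$. So after the first $n$ observations are deleted, the required turn in record $i$ is still a $\min(\ell_i,u/3)$-isolated $m$-turn. Lemma 2(i), a union bound over its position, and independence give (3).

We group checks into countably many *tests*. Each has tuning constants, including a minimum width $m_0\ge J+w$, which will be chosen below.

- A test of *type I* is indexed by scores, a tolerance $J$, and an integer $\lambda\ge1$. It contains the checks with $m\ge m_0$ a power of two, $3m<s\le\lambda m^k$, and every $\ell_i=\Lambda m$. Here $\Lambda\ge1$ is a tuning constant.
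- A test of *type II* is indexed by scores, a tolerance $J$, rationals $a_i\in(0,1)$ with $a=\sum_ia_i>1$, and a function $m(s)$. This function is either $\lceil c\log s\rceil$ with $c>0$ rational, or $\lceil s^c\rceil$ with $c\in(0,1)$ rational. The test contains the checks with $m=m(s)\ge m_0$, $s>3m$, and $\ell_i=s^{a_i}$.

From now on, only checks in these tests are used.

**Lemma 5** *The tuning constants can be chosen, independently of all laws, so that the following holds. If the records after time $n$ are independent and stationary, then the expected number of firing checks that are late for $n$ is at most $\alpha$. For a fixed law after $n$, this expectation tends to zero as $n\to\infty$, uniformly over the earlier history.*

*Proof* Consider a type I test and a width $m$. For dates with $u\ge3\Lambda m$, use $v_m^1$ for the first factor in (3) and $1/(\Lambda m)$ for the others. There are at most $\lambda m^k$ such dates. For the at most $3\Lambda m$ remaining late dates, use $1/m$ for every factor. Since $k\ge2$, the total is at most

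$$(J+1)^k\Big(\frac{\lambda}{\Lambda}\,mv_m^1+\frac{3\Lambda}{m}\Big).$$

By Lemma 2(iii), the sum over widths is at most

$$(J+1)^k\Big(\frac{16B^3\lambda}{\Lambda}+\frac{6\Lambda}{m_0}\Big).$$

We can make this as small as we like by choosing first $\Lambda$ and then $m_0$. Only widths with $\lambda m^k>n$ contribute, so the contribution of the test tends to zero as $n\to\infty$.

For a type II test, $u\le s$ gives $\max(1/\ell_i,3/u)\le3u^{-a_i}$. Its contribution is therefore at most $(3J+3)^k\sum u^{-a}$, summed over $u>\max(m_0,m(n+1))$. This is as small as we like for large $m_0$, and it tends to zero as $n\to\infty$.

Enumerate the tests, and tune the $j$th to contribute at most $\alpha2^{-j}$. Summation gives the first claim, and dominated convergence gives the second. □

Let $\sigma_t$ be the latest date of a firing check decided by time $t$, or $0$ if there is none. Define

$$b_t=\max(\sigma_t,\lfloor t/2\rfloor),\qquad M^*_t=V(b_t,t).$$

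*Proof of the positive claims in Theorem 2* Suppose that the data after $n$ follow $Q\in\mathbf F$. If a check decided by time $t>n$ is not late for $n$, then $t-s\ge m\ge(s-n)/3$, and hence $t-s\ge(t-n)/4$. So, if no late check fires,

$$t-b_t\ge(t-n)/4\quad\text{for all }t>n.\tag{4}$$

By Lemma 5, almost surely only finitely many late checks fire. The inequality in (4) therefore holds for all sufficiently large $t$ in any case. Also $b_t\ge n$ for $t\ge2n$. Lemma 1, applied to the data after $n$, gives $M^*_t\to\theta(Q)$ almost surely. The case $n=0$ is consistency.

Now let $d$ be one of the schedules in (a)–(c). It suffices to show that, with probability tending to one,

$$\text{some check with }s\ge n\text{ and }s+m\le n+d(n)\text{ fires.}\tag{5}$$

Indeed, (5) gives $b_t\ge n$ for all $t\ge n+d(n)$. Lemma 5 gives (4) with probability tending to one. Since $d(n)\to\infty$, Lemma 1 then gives (1).

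In each case below we choose scores satisfying (2) and fix $\eta>0$. We let $K$ be the largest of the constants supplied by Lemma 3, and put $J=2K$ and $s=n+K$. We then exhibit a fixed test that contains, for all large $n$, a check with this date and tolerance such that

$$m\to\infty,\qquad K+m\le d(n),\qquad\ell_iv_m^i\to0,$$

where $v_m^i$ is now computed under $P^i$. In each case the $P$ segment eventually has length at least $\ell_i+2m+w$. By Lemma 3, the check fires with probability at least $1-k\eta-o(1)$. Since $\eta$ is arbitrary, (5) follows.

(a) Take any scores satisfying (2), and the type I test with $\lambda=\lceil2(4/c)^k\rceil$. Let $m$ be the largest power of two not exceeding $cn^{1/k}/2$. Then $3m<s\le2n\le\lambda m^k$ for large $n$. By Lemma 2(iii), $\ell_iv_m^i=\Lambda mv_m^i\to0$. The required length of the $P$ segment is $O(n^{1/k})$. All the estimates use only the separate laws of the two segments. This proves the stronger claim about $L_n$ as well.

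(b) Take any scores satisfying (2). Choose a rational $c'$ with $1/(k(1+r))<c'<\min(c,1)$. Choose rationals $a_i$ with $1/k<a_i<\min(1,c'(1+r))$. Use the type II test with $m(s)=\lceil s^{c'}\rceil$. Lemma 4(i) gives $s^{a_i}v_{m(s)}^i\to0$.

(c) Choose a rational $c'\in(1/D,c)$, and rationals $D_i'<D_i$ with $c'D_i'>D_i/D$. Since $D_i/D<1$, there are rationals $a_i$ with

$$D_i/D<a_i<\min(1,c'D_i').$$

Their sum exceeds 1. Use the scores from Lemma 4(ii) and the type II test with $m(s)=\lceil c'\log s\rceil$. Then $s^{a_i}v_{m(s)}^i\le s^{a_i-c'D_i'}\to0$. □

Part (a) proves sufficiency in Theorem 1 for $k\ge2$.

*Proof of the positive claims in the Corollary* For (i), stop at the first time a firing check is decided. Lemma 5 with $n=0$ bounds the chance of a false alarm, and (5) bounds the delay.

For (ii), apply (a) with $c=1$ at each $n_j$. We may imagine the new regime continuing forever, since this does not affect the outputs up to $n_{j+1}$. There are finitely many pairs of models. So the chance of any error in $[n_j+\lceil n_j^{1/k}\rceil,n_{j+1}]$ tends to zero as $j\to\infty$. The remaining times up to $T$ number at most

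$$n_1+\sum_{n_j\le T}\lceil n_j^{1/k}\rceil=o(T),$$

because $n_j^{1/k}=o(n_j-n_{j-1})$. □

## Appendix 5: Construction: consistency ⇒ delay

We use a second moment argument in the manner of Kochen and Stone (1964).

**Lemma 6** *Let $C_j$ be independent events of positive probability with $\sum_j\Pr(C_j)=\infty$. If almost surely only finitely many of the events $A_j$ occur, then $\liminf_j\Pr(A_j\mid C_j)=0$.*

*Proof* Suppose that $\Pr(A_j\mid C_j)\ge c>0$ for all $j\ge N$. Let $Y$ count the $j\in[N,N']$ for which $A_j\cap C_j$ occurs, and put $\mu=\sum_{j=N}^{N'}\Pr(C_j)$. Then $EY\ge c\mu$ and $EY^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr(Y>0)\ge c^2\mu/(1+\mu)$. Letting $N'$ and then $N$ tend to infinity shows that infinitely many $A_j$ occur with probability at least $c^2$. □

We now formalize the lake of Sect. 2. Let $U$ be a nonnegative integer variable with $EU<1$. Take independent copies $U_s$ and independent uniform variables $\xi_t\in[0,1]$, indexed by all integers. Call $t$ *covered* if $s<t\le s+U_s$ for some $s$. Put $x_t=1\{\xi_t\le2/3\}$ if $t$ is covered, and $x_t=1\{\xi_t\le1/3\}$ otherwise.

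This record is a stationary function of an i.i.d. sequence, so it is ergodic. Let $P$ consist of $k$ independent copies of it. Let $Q$ consist of $k$ independent i.i.d. Bernoulli$(2/3)$ records. A time is covered with probability at most $EU<1$, so the change from $P$ to $Q$ is common. The question "$P$ or $Q$?" is solvable by the sample mean.

For a schedule $d$, let $C_n$ be the event that $U_n\ge d(n)$ in all $k$ records. These events are independent. The first $n$ observations do not depend on $U_n$. On $C_n$, the next $d(n)$ times are all covered. Therefore, *conditionally on $C_n$, the first $n+d(n)$ observations have exactly the law they have under $[P,Q]_n$.*

Suppose that

$$\sum_n\Pr(U\ge d(n))^k=\infty.\tag{6}$$

Given a consistent method, let $A_n$ be the event that it answers "$Q$" at some time in $(n,n+d(n)]$. Under $P$, almost surely only finitely many $A_n$ occur. Lemma 6 gives $\liminf_n[P,Q]_n(A_n)=0$, so the method does not recover within $d$. The same argument applies to $A_n=\{n<\tau\le n+d(n)\}$ for any stopping time $\tau$.

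*Proof of necessity in Theorem 1 and of the negative claim in the Corollary* Suppose that $\liminf d(n)/n^{1/k}=0$. Choose $N_j\ge2N_{j-1}$ with $d(N_j)\le4^{-j}N_j^{1/k}$, for $j\ge1$. Give $U$ mass $N_j^{-1/k}$ at $d(N_j)$, adding masses where these values coincide, and put the remaining mass at zero. Then $EU\le1/3$.

For $n\le N_j$, we have $\Pr(U\ge d(n))^k\ge1/N_j$. Each interval $(N_{j-1},N_j]$ thus contributes at least $1/2$ to (6). □

*Proof of sharpness in Theorem 2(b)* Take $\Pr(U\ge m)=\epsilon m^{-1-r}$ for $m\ge1$, with $\epsilon$ small. Then (6) holds for $d(n)=\lceil n^{1/(k(1+r))}\rceil$.

It remains to check the mixing rate. Setting $U_s=0$ for all $s<0$ makes the observations at times $t\ge j$ independent of the original observations at times $t\le0$. It alters the former with probability at most $\sum_{m>j}\Pr(U\ge m)=O(j^{-r})$. So the mixing coefficients are $O(j^{-r})$. □

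*Proof of sharpness in Theorem 2(c)* We adapt the change of measure argument of Lai (1998). Choose $D''$ with $D<D''<1/c$. Consider the log likelihood ratio of $[P,Q]_n$ to $P$ on the first $n+m$ observations. Divided by $m$, it tends to $D$ in $[P,Q]_n$-probability as $m\to\infty$, uniformly in $n$.

For i.i.d. records this is the law of large numbers. In the Markov case it follows from the ergodic and Shannon–McMillan–Breiman theorems, since the observations before the change affect only a bounded term.

Put $\delta=\rho(\theta(P),\theta(Q))/3$, and fix $\eta>0$. Let $\tau$ be the first time after $N$ at which a given consistent method comes within $\delta$ of $\theta(Q)$. Choose $N$ so that $P(\tau<\infty)\le\eta$.

For $L\ge N$, put $m=\lceil c\log2L\rceil$. Since $\sum_nP(n<\tau\le n+m)\le m$, some $n\in(L,2L]$ has $P(n<\tau\le n+m)\le m/L$. For this $n$,

$$[P,Q]_n(\tau\le n+m)\le\eta+e^{mD''}m/L+o(1)=\eta+o(1)$$

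as $L\to\infty$. So the chance of coming within $\delta$ of $\theta(Q)$ in the $\lceil c\log n\rceil$ steps after the change has lower limit zero. □

*Proof of Theorem 3* The stationary laws form a compact metrizable space $\mathbf S$, in which $\mathbf F$ is a dense $G_\delta$ (Parthasarathy 1961). Let $O_N$ be the event that $\rho(M_t,M_N)>\delta/2$ for some $t\ge N$. It is a union of cylinders, so

$$\mathbf K_N=\{R\in\mathbf S:R(O_N)\le\eta/3\}$$

is closed. By consistency, these sets cover $\mathbf F$. By Baire's theorem, the union of their interiors is dense in $\mathbf S$. Its intersection with $\mathbf F$ is the required set.

Let $P\in\mathbf F$ be interior to $\mathbf K_N$. Choose $w$ and $c\in(0,1)$ so that $\mathbf K_N$ contains every stationary law whose probabilities for words of length $w$ are within $2c$ of those of $P$.

Given $Q$ and $L$, form independent blocks of length $L'=L+\lceil cL\rceil\le2L$. Each consists of $L$ observations from $P$ followed by $\lceil cL\rceil$ observations from an independent realization of $Q$. Concatenate the blocks and start at a uniformly random position in the first. The resulting law $R$ is stationary. For large $L$, a window of length $w$ lies inside a $P$ segment with probability at least $1-2c$. Hence $R\in\mathbf K_N$.

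For each $1\le n\le L$, with probability $1/L'$ the data begin with exactly $n$ observations from $P$, followed by at least $cn$ from $Q$. Therefore

$$\sum_{n=N}^L[P,Q]_n\big(\rho(M_t,M_N)>\delta/2\text{ for some }t\in[N,(1+c)n]\big)\le L'R(O_N)\le2L\eta/3.$$

Consistency also gives $P(\rho(M_N,\theta(P))>\delta/2)\le P(O_N)\le\eta/3$. For $n\ge N$, the output $M_N$ has the same law under $[P,Q]_n$ as under $P$. The triangle inequality now gives the stated bound.

Finite-order Markov chains with positive transitions are dense in $\mathbf S$. To approximate a law, mix in a little of the uniform i.i.d. law and take a Markov approximation of high order. So the dense open set contains such a chain $P$.

If $\theta$ is not constant, take $\eta=1/2$ and take $4\delta$ smaller than the distance between some two answers. Then some $Q$ has $\rho(\theta(P),\theta(Q))>2\delta$. Sublinear recovery would make the probabilities in the theorem tend to 1, which is impossible. □

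## Appendix 6: Generalizing the root law

Fix $0<\gamma<1$. In a *staggered* common change at $n$, record $i$ switches from $P^i$ to an independent realization of $Q^i$ after its own time $n_i\in[n-n^\gamma,n]$. The records remain independent. We measure the delay from $n$, and require (1) to hold uniformly over the $n_i$.

**Theorem 4** *Let $k\ge2$ and $\beta=\gamma+(1-\gamma)/k$. Every solvable question has a consistent method that recovers within $d$ from all staggered common changes if and only if $\liminf d(n)/n^\beta>0$.*

*Proof of sufficiency* Put $\kappa=\gamma/\beta<1$, and note that $1/\beta+\kappa(k-1)=k$. Replace the tests of Appendix 4 by tests indexed by scores and an integer $\lambda\ge1$. For each dyadic $m\ge m_0$, put $G=\lceil\lambda m^\kappa\rceil$. Use tolerance $J=2G$, isolation lengths $\ell_i=\Lambda m$, and all dates in $(3m,\lambda m^{1/\beta}]$ that are multiples of $G$. For large $m_0$, we have $m\ge J+w$, so (3) applies.

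At most $\lambda m^{1/\beta}/G$ late dates have $u\ge3\Lambda m$. Each contributes at most $(3G)^kv_m^1(\Lambda m)^{1-k}$. There are at most $4\Lambda m/G$ other late dates, each contributing at most $(3G/m)^k$. The total for width $m$ is therefore at most

$$C\big(mv_m^1/\Lambda+\Lambda m^{\kappa-1}\big),$$

where $C$ depends only on $k$ and $\lambda$. By Lemma 2(iii), the sum over dyadic $m\ge m_0$ can be made uniformly small by choosing $\Lambda$ and then $m_0$. Only widths with $\lambda m^{1/\beta}>n$ contribute. So Lemma 5 holds for these tests. The data after $n$ follow $Q$, so it remains only to prove (5) for $d(n)=cn^\beta$.

Choose scores satisfying (2), fix $\eta>0$, and take $K$ from Lemma 3. Let $m$ be the largest power of two not exceeding $cn^\beta/2$. Choose $\lambda$ so that $\lambda m^\kappa\ge2n^\gamma$ and $\lambda m^{1/\beta}\ge2n$ for all large $n$. Let $s$ be the first multiple of $G$ that is at least $n+K$.

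For large $n$, this date belongs to the test, and $[s-2G,s]$ contains every interval $[n_i-K,n_i+K]$. Also $s+m\le n+cn^\beta$, since $G=O(n^\gamma)$. Apply Lemma 3 to each record at its own change time. Since $\Lambda mv_m^i\to0$ under $P^i$, the check fires with probability at least $1-k\eta-o(1)$, uniformly in the $n_i$. □

*Proof of necessity* Suppose that $\liminf d(n)/n^\beta=0$. Since $\gamma<\beta$, we can choose $N_j\ge4N_{j-1}$ with

$$m_j:=d(N_j)+\lceil N_j^\gamma\rceil\le4^{-j}N_j^\beta.$$

Use the models of Appendix 5, giving $U$ mass $N_j^{-\beta}$ at $m_j$ and the remaining mass at zero.

Pack $(N_j/2,N_j]$ with as many disjoint intervals $I$ of $g_j=\lfloor(N_j/2)^\gamma\rfloor$ consecutive times as possible. Let $C_I$ be the event that each record has $U_s\ge m_j$ for some $s\in I$. These events are independent, and $\Pr(C_I)\ge(g_jN_j^{-\beta}/2)^k$. For each large $j$, their probabilities sum to at least a fixed positive multiple of

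$$N_j^{1-\gamma+k(\gamma-\beta)}=1.$$

So the total sum diverges.

On $C_I$, let $n=\max I$, and let $n_i$ be the last $s\in I$ with $U_s\ge m_j$ in record $i$. Specifying $n_i$ constrains only the $U_s$ with $s\ge n_i$. It therefore leaves the law of the first $n_i$ observations unchanged. All times in $(n_i,n+d(n)]$ are covered. Thus, given $C_I$, the first $n+d(n)$ observations follow a mixture of staggered changes at $n$.

Let $A_I$ be the event that a given consistent method answers "$Q$" at time $n+d(n)$. Uniform recovery would give $\Pr(A_I\mid C_I)\to1$, contrary to Lemma 6. □

[^1]: Almost sure convergence is the probabilistic counterpart of reliability in formal learning theory (Kelly 1996). Kummerfeld and Danks use it in their informal discussion, though their formal definition is convergence in probability. The distinction matters for our lower bounds. If we ask only for a high probability of correctness at each separate time, then any unbounded schedule can be met by running $M$ on a slowly growing window.
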